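\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumerate,hyperref}
\usepackage[margin=0.8in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ncal}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\transpose}{^{\mathsf{T}}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Hel}{\operatorname{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{The total variation distance between\\ log-Gaussian Cox processes\\ with bounded variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

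\begin{abstract}
Consider two log-Gaussian Cox processes on a compact space, driven by Gaussian fields with continuous means and covariances and with pointwise variances at most $B$. We determine their total variation distance, up to a factor depending only on $B$, in terms of the root of an explicit scalar equation. The intensities may be arbitrarily high or low, and no stationarity, mixing or spectral assumption is made. We also determine the Hellinger distance, which can be of larger order.
\end{abstract}

\section{Introduction}

When the data are counts or point patterns, the standard substitute for the Gaussian model is the log-Gaussian Cox process~\cite{MSW,Diggle}. Let $\X$ be a compact metric space with a finite Borel measure $dx$, and let $f$ be a measurable Gaussian field on $\X$ with continuous mean $\mu$ and continuous covariance kernel $K$. Given $f$, draw a Poisson process with intensity $e^{f(x)}dx$. We denote the law of the resulting point pattern by $P_{\mu,K}$. If $\X$ is finite, this is the multivariate Poisson log-normal distribution~\cite{AH}. In general, its probabilities are high-dimensional integrals with no closed form.

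We want to read off from the parameters how well two such processes can be told apart. For distributions $P$ and $Q$, the total variation distance and the Hellinger distance are given by
\[
\TV(P,Q)\coloneqq\frac12\int|dP-dQ|,\qquad \Hel(P,Q)^2\coloneqq\frac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2,
\]
and they satisfy $\Hel^2\le\TV\le\sqrt2\,\Hel$.

Dimension-free formulas for the total variation distance, accurate up to constant factors, are known for two basic families. For Gaussians with the same mean, such a formula was proved by Devroye, Mehrabian and Reddad~\cite{DMR} (see also~\cite{BU}), and Arbas, Ashtiani and Liaw~\cite[Theorem~1.8]{AAL} treated different means. For product distributions, a formula was proved by Avital, Kontorovich, Vershynin and Zou~\cite{AKVZ}, and independently by Smirnov~\cite{Smirnov} in the Bernoulli case. A log-Gaussian Cox process has the difficulties of both families. Its dependence structure is arbitrary, and a single rare point can carry most of the evidence. Moreover, counts cannot be rotated, so the dependence cannot be removed by a change of basis.

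To state our formula, consider $P_0=P_{\mu_0,K_0}$ and $P_1=P_{\mu_1,K_1}$, and let $B\ge1$ satisfy
\begin{equation}\label{eq:B}
K_0(x,x)\le B\quad\text{and}\quad K_1(x,x)\le B\qquad\forall x\in\X.
\end{equation}
Put $a\coloneqq\mu_1-\mu_0$ and $\Delta\coloneqq K_1-K_0$. The region where the means are far apart is accounted for separately: let
\[
\varepsilon\coloneqq\int_{\{|a|>B\}}(e^{\mu_0}+e^{\mu_1})\,dx,\qquad d\nu\coloneqq\one_{\{|a|\le B\}}\,e^{\mu_0}\,dx.
\]
We identify continuous kernels with integral operators on $L^2(\nu)$, and write $\diag M$ for the function $x\mapsto M(x,x)$. Define
\begin{equation}\label{eq:hM}
R\coloneqq(I+K_0)^{-1},\qquad M\coloneqq R\Delta R,\qquad h\coloneqq R\big(a+\tfrac12\diag M\big).
\end{equation}
The operator $I-R=K_0-K_0RK_0$ has a continuous kernel, so $M$ and $h$ are continuous. Let $r(x)\ge0$ be the unique solution of
\begin{equation}\label{eq:r}
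\int\frac{M(x,y)^2}{r(x)+|M(x,y)|}\,d\nu(y)=r(x),
\end{equation}
where $0/0=0$, and let
\[
\gamma^2\coloneqq\langle h,K_0h\rangle+\tr(K_0MK_0M),\qquad s(x)\coloneqq|h(x)|+\sqrt{(MK_0M)(x,x)}+r(x).
\]
Finally, for $t>0$ let
\begin{equation}\label{eq:Phi}
\Phi(t)\coloneqq\frac{\gamma^2}{t}+\int\frac{s(x)^2}{t+s(x)}\,d\nu(x)+\iint\frac{M(x,y)^2}{t+s(x)+s(y)+|M(x,y)|}\,d\nu(x)\,d\nu(y).
\end{equation}

\begin{theorem}[Total variation distance between log-Gaussian Cox processes]\label{thm:tv}
Assume~\eqref{eq:B}. Let $\tau$ be the unique positive solution of $\Phi(\tau)=\tau$, or $\tau=0$ if $\Phi$ vanishes. Then
\[
c\min\{1,\tau+\varepsilon\}\le\TV(P_{\mu_0,K_0},P_{\mu_1,K_1})\le C\min\{1,\tau+\varepsilon\},
\]
where $c,C>0$ depend only on $B$.
\end{theorem}

The three terms of~\eqref{eq:Phi} correspond to three sources of evidence: the part of the Gaussian field that the data resolve, single points, and pairs of points. Apart from this, larger groups of points affect only the constants. The Hellinger distance has a simpler form, in which $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm.

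\begin{theorem}[Hellinger distance between log-Gaussian Cox processes]\label{thm:hel}
Assume~\eqref{eq:B}, and let
\[
\delta^2\coloneqq\big\|R^{1/2}\big(a+\tfrac12\diag M\big)\big\|_{L^2(\nu)}^2+\|R^{1/2}\Delta R^{1/2}\|_F^2.
\]
Then, with $c,C>0$ depending only on $B$,
\[
c\min\{1,\delta+\sqrt\varepsilon\}\le\Hel(P_{\mu_0,K_0},P_{\mu_1,K_1})\le C\min\{1,\delta+\sqrt\varepsilon\}.
\]
\end{theorem}

Thus, when $|a|\le B$, the Hellinger distance behaves as though the field were observed in white noise, after the mean is corrected by $\frac12\diag M$. The total variation distance does not behave this way: for small $\delta$, its order ranges between $\delta^2$ and $\delta$. Here are some special cases.

\paragraph{Gaussians.} Let $\X$ be finite with counting measure and let $K_0$ be positive definite. Add the same constant to both means and send it to infinity. The counts then reveal $f$, so $\TV(P_0,P_1)$ tends to the distance between the two Gaussians, while $\tau^2$ tends to $a\transpose K_0^{-1}a+\|K_0^{-1/2}\Delta K_0^{-1/2}\|_F^2$ (ordinary matrix products). Any two Gaussians can be rescaled so that $B=1$ and $|a|\le1$. Hence Theorem~\ref{thm:tv} contains the formulas of~\cite{DMR,AAL}, with absolute constants.

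\paragraph{Poisson approximation.} Let $P_0$ be the Poisson process with the same intensity measure $\nu$ as $P_1$. Then $K_0=0$, $M=K_1$, $h=0$, $s=r$ and $\gamma=\varepsilon=0$, and Theorem~\ref{thm:tv} gives the exact order of the error of Poisson approximation. For example, let $K_1(x,y)=v(x)v(y)$, and let $\sigma$ solve $\int v^2/(\sigma+|v|)\,d\nu=\sigma$. Then $r=\sigma|v|$ and $\Phi(\sigma^2)=2\sigma^2$. So the total variation distance has order $\min\{1,\sigma^2\}$, whereas the Hellinger distance has order $\min\{1,\int v^2d\nu\}$. If $v$ is the indicator of an isolated set of small measure $u$, these orders are $u^2$ and $u$.

\paragraph{Independent copies.} A collection of $m$ independent copies is again a log-Gaussian Cox process, on $m$ copies of $\X$. Both theorems therefore apply to it, with $\Phi$, $\delta^2$ and $\varepsilon$ multiplied by $m$.

\medskip
We know of no earlier two-sided formula for the total variation distance between log-Gaussian Cox processes. For Poisson processes, the Hellinger distance is explicit (see, e.g.,~\cite{Takahashi}), and Poisson approximation of mixed Poisson variables is treated in~\cite{BHJ}. Grama and Nussbaum~\cite{GN} prove an asymptotic comparison between Poisson regression and white noise for smooth regression functions. The idea of describing a total variation distance by the root of a scalar equation is taken from~\cite{AKVZ}, where it comes from a theorem of Lata{\l}a~\cite{Latala}. When $K_0=K_1=0$, our formula is the Poisson counterpart of theirs.

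The constant $C$ in Theorem~\ref{thm:tv} must depend on $B$. If $\X$ is a single point, $K_0=K_1=B$, $a=1$ and $\nu\to0$, then $\tau\le(1+\sqrt B)\nu$, while the distance is asymptotic to $(e-1)e^{B/2}\nu$.

\smallskip
\noindent\textbf{Open Problem.} Find a formula that covers fields of unbounded variance, such as log-correlated fields.
\smallskip

Section~\ref{sec:prelim} collects the tools, and Section~\ref{sec:upper} proves the upper bound on finite spaces. The lower bound has two parts. In Section~\ref{sec:fisher} we bound the Fisher information from below, first for small variances and then, by a log-convexity argument, for all bounded variances. In Section~\ref{sec:local} we pass from this $L^2$ estimate to total variation by isolating rare points and rare pairs. Both theorems are deduced in Section~\ref{sec:general}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Conventions.}
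Until Section~\ref{sec:general}, $\X$ is finite with counting measure, and $\nu$ is a vector of positive weights. Integrals over $\X$, norms of functions and products of kernels refer to $\nu$, while sums are unweighted. We write arguments as subscripts, and $M_x$ is the function $y\mapsto M_{xy}$. For a random variable, $\|\cdot\|_q$ is the $L^q$ norm. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value.

The symbols $\lesssim$, $\gtrsim$, $\asymp$, $O(\cdot)$ and the constants $c,C>0$ depend only on $B$. We freely apply lemmas with $B$ replaced by a larger function of $B$. Call $(\mu,K)$ \emph{admissible} if $K_{xx}\le B$ and $|\mu_x-\log\nu_x|\le B$ for all $x$. For two admissible pairs we define $M,h,r,s,\gamma,\tau,\delta$ as in the introduction, using the given $\nu$.

Write $K_{xy}=k_x\cdot k_y$ with \emph{features} $k_x\in\R^d$. A vector $Y\sim P_{\mu,K}$ is generated by
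\[
g\sim\ncal(0,I_d),\qquad f_x=\mu_x+k_x\cdot g,\qquad\lambda_x=e^{f_x},\qquad Y_x\sim\operatorname{Poisson}(\lambda_x),
\]
with the $Y_x$ independent given $g$. We abbreviate $f=\mu+kg$ and put $\xi\coloneqq Y-\lambda$. For admissible parameters, $\E(\lambda_x/\nu_x)^q\lesssim1$ for each fixed real $q$. We use this, together with H\"older's inequality, without comment.

\paragraph{Derivatives and thinning.}
For a vector $a$ and a symmetric matrix $\Delta$, let
\[
\D\coloneqq\sum_xa_x\partial_x+\frac12\sum_{x,y}\Delta_{xy}\partial_x\partial_y,\qquad\partial_x\coloneqq\partial/\partial\mu_x.
\]
By the heat equation, the derivative of $P_{\mu,K}$ along a path of parameters with velocity $(a,\Delta)$ is $\D P_{\mu,K}$. The \emph{score} and the \emph{Fisher information} in this direction are
\[
G\coloneqq\D P_{\mu,K}(Y)/P_{\mu,K}(Y),\qquad J(\mu,K)\coloneqq\E G^2.
\]
View $Y$ as a configuration with $Y_x$ points at $x$. If $w\le0$, keeping each point at $x$ independently with probability $e^{w_x}$ maps $P_{\mu,K}$ to $P_{\mu+w,K}$. This holds for all $\mu$, so it also maps $\D P_{\mu,K}$ to $\D P_{\mu+w,K}$. By Jensen's inequality, $J(\mu,K)$ is therefore non-decreasing in $\mu$.

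\paragraph{Log-concavity.}
By Pr\'ekopa's theorem~\cite{Prekopa}, each probability $P_{\mu,K}(y)$ is log-concave in $\mu$. Hence $P_{\mu+\theta w,K}\ge\min\{P_{\mu,K},P_{\mu+w,K}\}$ for $\theta\in[0,1]$, and so
\begin{equation}\label{eq:mono}
\TV(P_{\mu,K},P_{\mu+\theta w,K})\le\TV(P_{\mu,K},P_{\mu+w,K}).
\end{equation}
The Brascamp--Lieb inequality~\cite[Theorem~4.1]{BL} says that $\Var\varphi\le\E[\nabla\varphi\transpose(\nabla^2\psi)^{-1}\nabla\varphi]$ under a density $e^{-\psi}$ with $\nabla^2\psi$ positive definite. For the law of $g$ given $Y$ we have $\nabla^2\psi=I_d+\sum_x\lambda_xk_xk_x\transpose$. Thus, for smooth square-integrable $\varphi$,
\begin{equation}\label{eq:BL}
\Var(\varphi(f)\mid Y)\le\E\Big[\sum_x\frac{(\partial_x\varphi(f))^2}{\lambda_x}\Bigm|Y\Big].
\end{equation}
We also use a theorem of Klartag and Putterman~\cite[Theorem~2.4]{KP}. They state it for functions in the Sobolev space $H^1$, and it extends to $L^2$ by density.

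\begin{proposition}[\cite{KP}]\label{prop:KP}
Let $X$ have a log-concave density on $\R^d$, let $g'\sim\ncal(0,I_d)$ be independent of $X$, and let $\E\varphi(X)^2<\infty$. Then $t\mapsto\E\big(\E[\varphi(X)\mid X+\sqrt t\,g']\big)^2$ is log-convex on $[0,\infty)$.
\end{proposition}

\paragraph{Representations.}
Consider tuples $p=(\alpha,A,h,n,M)$, where $\alpha\in\R^d$, $A$ is a symmetric $d\times d$ matrix, $h_x\in\R$, $n_x\in\R^d$, and $M$ is a symmetric kernel. We say that $p$ \emph{represents} the direction
\begin{equation}\label{eq:rep}
a_x=k_x\cdot\alpha+h_x-\tfrac12M_{xx},\qquad\Delta_{xy}=k_x\transpose Ak_y+n_x\cdot k_y+k_x\cdot n_y+M_{xy}.
\end{equation}
The corresponding operator $\D_p$ and score $G_p$ are linear in $p$. If the features are multiplied by $\sqrt\kappa$, the same direction is represented by
\begin{equation}\label{eq:rescale}
(\alpha/\sqrt\kappa,\ A/\kappa,\ h,\ n/\sqrt\kappa,\ M).
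\end{equation}
We use two norms:
\begin{align*}
\|p\|^2=\|p\|_\nu^2&\coloneqq|\alpha|^2+\|A\|_F^2+\int(h^2+2|n|^2)+\iint M^2,\\
\|p\|_*&\coloneqq\inf\Big\{\|q\|+\int\big(|h^1_x|+|n^1_x|+\|N_x\|\big)\,d\nu(x)+\iint|M^1|\Big\},
\end{align*}
where the infimum is over all decompositions $p=q+(0,0,h^1,n^1,N+N\transpose+M^1)$.

Call $p$ \emph{canonical} if
\begin{equation}\label{eq:canon}
\alpha=\int h_xk_x\,d\nu(x),\qquad n_x=\int M_{xy}k_y\,d\nu(y),\qquad A=\iint M_{xy}k_xk_y\transpose\,d\nu(x)\,d\nu(y).
\end{equation}
In this case~\eqref{eq:rep} reads $\Delta=(I+K)M(I+K)$ and $a+\frac12\diag M=(I+K)h$. So each direction has exactly one canonical representation, given by~\eqref{eq:hM} with $K_0=K$. It satisfies
\[
\|p\|=\delta,\qquad|\alpha|^2+\|A\|_F^2=\gamma^2,\qquad|n_x|^2=(MKM)_{xx}.
\]
By~\eqref{eq:r} we have $r_x\le\|M_x\|$, and then the equation $\tau^2=\tau\Phi(\tau)$ gives
\begin{equation}\label{eq:gtd}
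\gamma\le\tau\le2\delta.
\end{equation}

\begin{lemma}\label{lem:canon}
If $K_{xx}\le B$ for all $x$, then every representation $q$ of $(a,\Delta)$ satisfies $\delta\lesssim\|q\|$.
\end{lemma}

\begin{proof}
Let $q=(\alpha,A,h,n,N)$, and regard $k$ and $n$ as operators from $\R^d$ to $L^2(\nu)$. Then $K=kk^*$ and $\Delta=kAk^*+nk^*+kn^*+N$. Since $R^{1/2}$ and $R^{1/2}k$ are contractions, $\|R^{1/2}\Delta R^{1/2}\|_F\lesssim\|q\|$. Next,
\[
a+\tfrac12\diag(R\Delta R)=k\alpha+h+\tfrac12\diag(R\Delta R-N),
\]
so it suffices to bound the last term in $L^2(\nu)$. With $R'\coloneqq(I_d+k^*k)^{-1}$ we have $Rk=kR'$ and $R=I-kk^*R$, whence
\[
R\Delta R-N=kR'Ak^*R+RnR'k^*+kR'n^*R-kk^*RNR-NRkk^*.
\]
Each term, or its adjoint, has the form $kX$ with $\|X\|_F\le\|q\|$. The kernel of $kX$ is $k_x\cdot X_y$, where $\int|X_y|^2d\nu(y)=\|X\|_F^2$. So its diagonal has norm at most $\sqrt B\,\|q\|$.
\end{proof}

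In particular, if we fix the direction and display the dependence of $\delta$ on the weights, then
\begin{equation}\label{eq:weights}
\delta(\nu)\lesssim t\,\delta(\nu')\qquad\text{whenever $t\ge1$ and $\nu\le t\nu'$.}
\end{equation}

\section{The upper bound}\label{sec:upper}

We first express the score as a conditional expectation. For a tuple $p$ and a kernel $N$, let
\[
\Gamma\coloneqq\alpha\cdot g+\tfrac12(g\transpose Ag-\tr A),\qquad v_x\coloneqq h_x+n_x\cdot g,\qquad Q(N)\coloneqq\frac12\sum_{x,y}N_{xy}\xi_x\xi_y-\frac12\sum_xN_{xx}Y_x,
\]
and define $S_p\coloneqq\Gamma+\sum_xv_x\xi_x+Q(M)$.

\begin{lemma}\label{lem:score}
Let $(\mu,K)$ be admissible and let $p,q$ be tuples. Then $G_p=\E[S_p\mid Y]$, and:
\begin{enumerate}[(i)]
\item $\|S_p\|_2\lesssim\|p\|$ and $\|S_p\|_1\lesssim\|p\|_*$;
\item if $\|p\|$ and all of $|h_x|$, $|n_x|$, $\|M_x\|$, $|M_{xy}|$ are at most $t$, then $\|S_p\|_4\lesssim t$;
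\item $\|\D_p\D_qP_{\mu,K}\|_1\lesssim\|p\|\,\|q\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For bounded smooth $\varphi$ with bounded derivatives, Gaussian integration by parts and~\eqref{eq:rep} give
\begin{equation}\label{eq:ibp}
\E\,\D_p\varphi(f)=\E\Big[\Gamma\varphi(f)+\sum_xv_x\partial_x\varphi(f)+\frac12\sum_{x,y}M_{xy}(\partial_x\partial_y-\one_{x=y}\partial_x)\varphi(f)\Big].
\end{equation}
The operators $\partial_x$ and $\partial_x\partial_y-\one_{x=y}\partial_x$ multiply the Poisson likelihood by $\xi_x$ and by $\xi_x\xi_y-\one_{x=y}Y_x$, respectively. Taking $\varphi$ to be this likelihood gives $G_p=\E[S_p\mid Y]$.

(i) The three summands of $S_p$ are orthogonal given $g$, and
\begin{equation}\label{eq:S2}
\E S_p^2=|\alpha|^2+\tfrac12\|A\|_F^2+\sum_x\E\lambda_xv_x^2+\frac12\sum_{x,y}M_{xy}^2\,\E\lambda_x\lambda_y\lesssim\|p\|^2.
\end{equation}
Since $\E[|\xi_x|\mid g]\le2\lambda_x$, we have $\|\sum_xv_x\xi_x\|_1\lesssim\int(|h|+|n|)$. Now let $|T(Y)|\le1$, and let $\nabla_xT$ be the change in $T$ when a point is added at $x$. The Poisson identity $\E[T\xi_x\mid g]=\lambda_x\E[\nabla_xT\mid g]$ and its second-order version give
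\[
2\,\E[TQ(N)\mid g]=\sum_{x,y}N_{xy}\lambda_x\lambda_y\E[\nabla_x\nabla_yT\mid g]=\sum_x\lambda_x\E\Big[\nabla_xT\sum_yN_{xy}\xi_y\Bigm|g\Big].
\]
For each $g$, take $T$ to be the sign of $Q(N)$. The first expression yields $\|Q(N)\|_1\lesssim\iint|N|$. The second, with the Cauchy--Schwarz inequality, yields $\|Q(N)\|_1\lesssim\int\|N_x\|\,d\nu(x)$. As $Q(N)=Q(N\transpose)$, these bounds prove $\|S_p\|_1\lesssim\|p\|_*$.

(ii) Given $g$, let $Z=\{z_i\}$ be a Poisson configuration with mean $2\lambda$. Give its points independent uniform signs $\eta_i$, and let $Y$ consist of the points with sign $+1$. Define
\[
\widetilde S_p\coloneqq\Gamma+\sum_i\eta_iv_{z_i}+\sum_{i<j}\eta_i\eta_jM_{z_iz_j}.
\]
Averaging over the points with sign $-1$ gives $\E[\widetilde S_p\mid g,Y]=S_p$. For polynomials of degree at most two in independent signs, or in Gaussians, the $L^4$ and $L^2$ norms are comparable (see~\cite[Chapters~9 and~11]{ODonnell}). Hence
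\begin{align*}
\E S_p^4&\lesssim\|p\|^4+\E\Big(\sum_iv_{z_i}^2\Big)^2+\E\Big(\sum_{i<j}M_{z_iz_j}^2\Big)^2\\
&\lesssim\|p\|^4+\int\big(h_x^4+|n_x|^4+\|M_x\|^4\big)\,d\nu(x)+\iint M^4\lesssim t^4,
\end{align*}
where we expanded the squares and grouped the terms by the number of shared points.

(iii) Let $\zeta\coloneqq kg/\sqrt2$. Given $g$, now draw $Z$ from $P_{\mu+\zeta+\log2,\,K/2}$, and define the signs and $Y$ as before. Let $G'$ be the score of $Z$ in this conditional model, in the direction represented by $q$. By (i) and~\eqref{eq:rescale}, $\E G'^2\lesssim\E\|q\|_{\nu e^\zeta}^2\lesssim\|q\|^2$.

Fix an outcome $y$ and put $\varphi(\mu')\coloneqq\D_qP_{\mu',K/2}(y)$, so that $\D_p\D_qP_{\mu,K}(y)=\E\,\D_p\varphi(\mu+\zeta)$. For small $w$, thinning with retention probabilities $e^{w_x}/2$ shows that
\[
\varphi(\mu+\zeta+w)=\E\Big[G'\,\one_{Y=y}\prod_i\big(1+\eta_i(e^{w_{z_i}}-1)\big)\Bigm|g\Big].
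\]
Differentiate at $w=0$ and apply~\eqref{eq:ibp} with features $k/\sqrt2$. If $\bar p$ is the tuple~\eqref{eq:rescale} with $\kappa=1/2$, we obtain
\[
\D_p\D_qP_{\mu,K}(y)=\E\big[G'\,\widetilde S_{\bar p}\,\one_{Y=y}\big].
\]
Orthogonality of the signs gives $\|\widetilde S_{\bar p}\|_2\lesssim\|p\|$, as in~\eqref{eq:S2}. Sum the absolute values over $y$ and use the Cauchy--Schwarz inequality.
\end{proof}

Next we integrate along a path. The path is curved because $K_1$ may be singular in directions where $K_0$ is not.

\begin{lemma}\label{lem:path}
Let $(\mu_0,K_0)$ and $(\mu_1,K_1)$ be admissible. Let $p$ represent their difference with respect to features $k$ of $K_0$, and suppose $\|A\|_F\le1/2$. Then
\[
\|P_1-P_0\|_1\lesssim\|p\|_*\qquad\text{and}\qquad\|P_1-P_0-\D_pP_0\|_1\lesssim\|p\|^2.
\]
\end{lemma}

\begin{proof}
Let $P_\theta$ have mean $\mu_0+\theta a$ and covariance $K_\theta\coloneqq(1-\theta)\,k(I_d+\theta A)k^*+\theta K_1$. The velocity at time $\theta$ is represented, with respect to $k$, by $p_\theta\coloneqq(\alpha,2(1-\theta)A,h,n,M)$, and $\int_0^1p_\theta\,d\theta=p$. Therefore
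\[
P_1-P_0=\int_0^1\D_{p_\theta}P_\theta\,d\theta=\D_pP_0+\int_0^1\!\!\int_0^\theta\D_{p_\theta}\D_{p_u}P_u\,du\,d\theta.
\]
Let $\kappa=(1-u)/2$. Since $K_u-\kappa K_0$ is positive semi-definite, $K_u$ has features of the form $(\sqrt\kappa\,k_x,k'_x)$. For $\theta\ge u$, rescale $p_\theta$ as in~\eqref{eq:rescale} and pad it with zeros. This represents the same direction with respect to the new features, and each component is that of $p$ times a factor $O((1-u)^{-1/2})$. By Lemma~\ref{lem:score},
\[
\|\D_{p_u}P_u\|_1\lesssim(1-u)^{-1/2}\|p\|_*,\qquad\|\D_{p_\theta}\D_{p_u}P_u\|_1\lesssim(1-u)^{-1}\|p\|^2.
\]
Integrating these bounds proves the lemma.
\end{proof}

We now split a canonical tuple $p\neq0$ into a bounded part and a rare part. The treatment of $M$ is similar to the decompositions used for moments of $U$-statistics~\cite{GLZ}. For $L_1,L_2\ge1$, define
\[
U\coloneqq\{x:s_x>L_1\tau\},\qquad F\coloneqq\{(x,y):|M_{xy}|>L_2(\tau+s_x+s_y)\},
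\]
\[
\beta_1\coloneqq\int_Us,\qquad\beta_2\coloneqq\iint_F|M|,\qquad\beta\coloneqq\beta_1+\beta_2,
\]
and let $F_x\coloneqq\{y:(x,y)\in F\}$. The equations defining $\tau$ and $r_x$ give $\beta\le2\tau$ and $\int_{F_x}|M_x|\le2r_x$. Consequently,
\begin{equation}\label{eq:small}
\nu(U)\le2/L_1,\qquad(\nu\times\nu)(F)\le2/L_2,\qquad\nu(F_x)\le2/L_2\quad\forall x.
\end{equation}
Let $p'=(\alpha,A,h',n',M')$ be obtained by setting $h$ and $n$ to zero on $U$, and $M$ to zero outside $(U^c\times U^c)\setminus F$.

\begin{lemma}\label{lem:trunc}
Let $(\mu,K)$ be admissible. With constants depending only on $B$, $L_1$ and $L_2$:
\begin{enumerate}[(i)]
\item $\|p'\|\lesssim\tau$ and $\|S_{p'}\|_4\lesssim\tau$;
\item $\|p-p'\|_*\lesssim\beta$ and $\|p-p'\|^2\lesssim\int_Us^2+\iint_FM^2$;
\item $\tau^2\lesssim\|p'\|^2+\tau\beta$;
\item there is a canonical tuple $p''$ with $\|p''-p'\|^2\lesssim\tau\beta$.
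\end{enumerate}
\end{lemma}

\begin{proof}
By~\eqref{eq:r}, for every $u\ge r_x$,
\begin{equation}\label{eq:row}
\int M_{xy}^2\,\one_{\{|M_{xy}|\le u\}}\,d\nu(y)\le2u^2.
\end{equation}

(i) On the part kept in $p'$, all denominators in $\Phi(\tau)$ are $O(\tau)$. Hence $\|p'\|^2\lesssim\tau\Phi(\tau)=\tau^2$. Also, $|h'_x|$, $|n'_x|$ and $|M'_{xy}|$ are $O(\tau)$, and so is $\|M'_x\|$ by~\eqref{eq:row}. Apply Lemma~\ref{lem:score}(ii).

(ii) For $x\in U$ and $(x,y)\notin F$, let $N_{xy}=M_{xy}$ if $s_x>s_y$, and $N_{xy}=M_{xy}/2$ if $s_x=s_y$. Let $N_{xy}=0$ in all other cases. Then
\[
M-M'=N+N\transpose+M\one_F.
\]
Since $|N_{xy}|\le3L_2s_x$, the bound~\eqref{eq:row} gives $\|N_x\|\lesssim s_x\one_U(x)$. Both claims follow.

(iii) For $x\notin U$, let
\[
e_x\coloneqq\int|M_x-M'_x|\le\int_{F_x}|M_x|+\int|N_{yx}|\,d\nu(y).
\]
The first term on the right is at most $2r_x\lesssim\tau$, and its integral is at most $\beta$. The second has $L^2$ norm $O(\beta)$ by Minkowski's inequality. Thus $\int_{U^c}e^2\lesssim\tau\beta$. By~\eqref{eq:r}, $r_x^2\le\|M'_x\|^2+r_xe_x$, so $r_x\le\|M'_x\|+e_x$. It follows that $\int_{U^c}s^2\lesssim\|p'\|^2+\tau\beta$, and therefore
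\[
\tau^2=\tau\Phi(\tau)\lesssim\gamma^2+\int_{U^c}s^2+\iint M'^2+\tau\Big(\beta+\int_U\frac{\|N_x\|^2}{s_x}\,d\nu(x)\Big)\lesssim\|p'\|^2+\tau\beta.
\]

(iv) Let $p''=(\alpha'',A'',h',n'',M')$ be built from $h'$ and $M'$ by~\eqref{eq:canon}. Then $|\alpha''-\alpha|\lesssim\beta$. We have $n''_x=n'_x=0$ on $U$, and $|n''_x-n'_x|\lesssim e_x$ off $U$. Finally,
\[
M'_{xy}=M_{xy}\big(1-\one_U(x)-\one_U(y)+\one_{U\times U}(x,y)-\one_{F\cap(U^c\times U^c)}(x,y)\big),
\]
so~\eqref{eq:canon} gives $\|A''-A\|_F\lesssim\int_U|n|+\iint_{U\times U}|M|+\beta_2$. This is $O(\beta)$, because
\begin{equation}\label{eq:UU}
\iint_{U\times U}\big(\tau+s_x+s_y+|M_{xy}|\big)\le\beta_2+6L_2\,\nu(U)\,\beta_1.
\end{equation}
Since $\beta^2\le2\tau\beta$, the claim follows.
\end{proof}

Taking $L_1=L_2=1$ in (i) and (ii) shows that every canonical tuple satisfies
\begin{equation}\label{eq:star}
\|p\|_*\lesssim\tau.
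\end{equation}

\begin{proposition}\label{prop:upper}
For any two admissible pairs, $\TV(P_0,P_1)\lesssim\tau$.
\end{proposition}

\begin{proof}
We may assume $\tau\le1/2$. Then $\|A\|_F\le1/2$ by~\eqref{eq:gtd}, and the claim follows from Lemma~\ref{lem:path} and~\eqref{eq:star}.
\end{proof}

\section{A lower bound for the Fisher information}\label{sec:fisher}

In this section the direction $(a,\Delta)$ is fixed and arbitrary.

\begin{proposition}\label{prop:fisher}
If $(\mu,K)$ is admissible and $p$ is canonical, then $\|G_p\|_2\gtrsim\|p\|$.
\end{proposition}

We need three lemmas. The first treats small variances, for which $S_p$ is nearly a function of $Y$.

\begin{lemma}\label{lem:smallvar}
There is an absolute constant $b_0\in(0,1/2]$ such that $J(\mu,K)\ge\delta^2/12$ whenever $\nu=e^\mu$ and $K_{xx}\le b_0$ for all $x$.
\end{lemma}

\begin{proof}
Let $p$ be canonical and $b\coloneqq\max_xK_{xx}\le1$. We have $\E\lambda_x\lambda_y\ge\nu_x\nu_y$ and
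\[
\E\lambda_xv_x^2\ge\nu_x\big((h_x+n_x\cdot k_x)^2+|n_x|^2\big)\ge\nu_x(h_x^2+|n_x|^2)/3.
\]
So~\eqref{eq:S2} gives $\E S_p^2\ge\delta^2/6$. Put $V_x\coloneqq Y_x-\lambda_x+\nu_x(f_x-\mu_x)$. By~\eqref{eq:canon},
\[
S_p=\sum_xh_xV_x+\frac12\sum_{x,y}M_{xy}V_xV_y-\frac12\tr A-\frac12\sum_xM_{xx}Y_x.
\]
For fixed $Y$, the derivative of this expression in $f_x$ is $(\nu_x-\lambda_x)(v_x+\sum_yM_{xy}\xi_y)$. By~\eqref{eq:BL},
\[
\E\Var(S_p\mid Y)\le\sum_x\E\Big[\frac{(\nu_x-\lambda_x)^2}{\lambda_x}\Big(v_x^2+\sum_yM_{xy}^2\lambda_y\Big)\Big].
\]
The $L^2$ norm of $(\nu_x-\lambda_x)^2/\lambda_x$ is at most an absolute constant times $b\nu_x$. By the Cauchy--Schwarz inequality, the right-hand side is thus at most $C_0b\delta^2$, with $C_0$ absolute. Since $J=\E S_p^2-\E\Var(S_p\mid Y)$, the lemma follows.
\end{proof}

The second lemma allows larger variances, at the price of a random shift of the mean.

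\begin{lemma}\label{lem:shift}
Let $\nu=e^\mu$, let $K_{xx}\le B$ for all $x$, and let $\zeta\sim\ncal(0,K)$. Then $\E J(\mu+\zeta,K)\gtrsim\delta^2$.
\end{lemma}

\begin{proof}
For $0<\theta<2$, define
\[
W(\theta)\coloneqq\E J(\mu+\zeta_\theta,\theta K),\qquad\zeta_\theta\sim\ncal(0,(2-\theta)K).
\]
Let $\theta_1\coloneqq b_0/B$ and $\theta_0\coloneqq\theta_1/2$. By Lemma~\ref{lem:score}(i) and~\eqref{eq:rescale}, $W(\theta_0)$ and $W(\theta_1)$ are $O(\delta^2)$.

We claim that $W(\theta_1)\gtrsim\delta^2$. Given $\zeta_{\theta_1}$, let $\nu'\coloneqq\nu e^{\zeta_{\theta_1}}$, and take the canonical representation for the weights $\nu'$ and the features $\sqrt{\theta_1}\,k$. Convert it by~\eqref{eq:rescale} into a representation $q$ for the features $k$, which does not increase its norm. By Lemma~\ref{lem:smallvar}, $\E\|q\|_{\nu'}^2\le12W(\theta_1)$. The Cauchy--Schwarz inequality, applied to each entry of $q$, shows that $\E q$ exists and that $\|\E q\|_\nu^2\lesssim\E\|q\|_{\nu'}^2$. As~\eqref{eq:rep} is linear, $\E q$ represents $(a,\Delta)$. The claim now follows from Lemma~\ref{lem:canon}.

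To reach $\theta=1$, let $\sigma\coloneqq\sqrt{2-\theta_0}$ and $g\sim\ncal(0,I_d)$. Given $g$, draw $Y$ from $P_{\mu+\sigma kg,\,\theta_0K}$, and let $\Psi(g,Y)$ be the score in this conditional model. Let $O_t\coloneqq g+\sqrt t\,g'$, where $g'$ is an independent standard Gaussian. Given $O_t$, the law of $g$ is $\ncal\big(\frac{O_t}{1+t},\frac t{1+t}I_d\big)$. So the law of $Y$ given $O_t$ is $P_{\mu+\zeta',\,\theta(t)K}$, where
\[
\theta(t)\coloneqq\theta_0+\frac{\sigma^2t}{1+t},\qquad\zeta'\coloneqq\frac{\sigma kO_t}{1+t}\sim\ncal\big(0,(2-\theta(t))K\big).
\]
Because $\D$ has constant coefficients, the score in this model is $\E[\Psi\mid Y,O_t]$. Hence
\[
W(\theta(t))=\E\big(\E[\Psi\mid Y,O_t]\big)^2.
\]
Given $Y=y$, the vector $g$ has a log-concave density. By Proposition~\ref{prop:KP}, $W(\theta(t))$ is a sum over $y$ of log-convex functions of $t$, and so it is log-convex. Since $\theta_0<\theta_1<1$, this gives
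\[
W(\theta_1)\le W(\theta_0)^{1-\kappa}\,W(1)^\kappa
\]
for some $\kappa\in(0,1)$ depending only on $B$. Thus $W(1)\gtrsim\delta^2$.
\end{proof}

The third lemma bounds the information gained by raising the intensity. It is essential that its coefficients do not depend on where the intensity is raised.

\begin{lemma}\label{lem:raise}
Let $(\mu,K)$ be admissible. There are $e_x,e_{xy}\ge0$ with $\sum_xe_x+\sum_{x,y}e_{xy}\lesssim\delta^2$ such that, for every vector $w\ge0$,
\[
J(\mu+\log(1+w),K)\le3J(\mu,K)+\sum_xe_xw_x+\sum_{x,y}e_{xy}w_xw_y.
\]
\end{lemma}

\begin{proof}
Let $p$ be canonical, $S=S_p$ and $G=G_p$. Condition on $Y$, and let $\varphi$ be bounded and smooth with bounded gradient. By~\eqref{eq:BL},
\[
\Cov(S,\varphi(f)\mid Y)^2\le\Var(S\mid Y)\,\E\Big[\sum_x(\partial_x\varphi(f))^2/\lambda_x\Bigm|Y\Big].
\]
The Riesz representation theorem then provides functions $u_x(g,Y)$ such that, for all such $\varphi$,
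\begin{equation}\label{eq:riesz}
\Cov(S,\varphi(f)\mid Y)=\E\Big[\sum_xu_x\partial_x\varphi(f)\Bigm|Y\Big],\qquad\text{and}\qquad\sum_x\E\lambda_xu_x^2\le\E S^2\lesssim\delta^2.
\end{equation}

Given $(g,Y)$, let the $Y'_x$ be independent Poisson variables with means $w_x\lambda_x$, and let $\xi'_x\coloneqq Y'_x-w_x\lambda_x$. Then $Y+Y'$ has law $P_{\mu+\log(1+w),K}$. Let $S^+$ be the variable $S_p$ for this model. Then
\begin{equation}\label{eq:three}
J(\mu+\log(1+w),K)\le\|\E[S^+\mid Y,Y']\|_2^2\le3\|G\|_2^2+3\|\E[S-G\mid Y,Y']\|_2^2+3\|S^+-S\|_2^2.
\end{equation}
For finitely supported $T(Y,Y')$, apply~\eqref{eq:riesz} to $\varphi(f)=\E[T\mid f,Y]$, whose derivatives are $\E[T\xi'_x\mid f,Y]$. We get $\E[(S-G)T]=\E[T\sum_xu_x\xi'_x]$, and hence
\[
\|\E[S-G\mid Y,Y']\|_2^2\le\sum_xw_x\,\E\lambda_xu_x^2.
\]
Expanding $S^+$ in $\xi'$ and using orthogonality as in~\eqref{eq:S2} gives
\[
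\|S^+-S\|_2^2=\sum_xw_x\,\E\Big[\lambda_x\Big(v_x+\sum_yM_{xy}\xi_y\Big)^2\Big]+\frac12\sum_{x,y}w_xw_yM_{xy}^2\,\E\lambda_x\lambda_y.
\]
The coefficients in the last two displays do not depend on $w$, and they sum to $O(\delta^2)$. Substituting into~\eqref{eq:three} proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fisher}]
By~\eqref{eq:weights} we may assume $\nu=e^\mu$. Let $L>0$ and $\zeta\sim\ncal(0,K)$. Lemma~\ref{lem:shift}, applied to the mean $\mu-L$, and~\eqref{eq:weights} give
\[
\E J(\mu-L+\zeta,K)\ge c\,e^{-2L}\delta^2.
\]
Let $w\coloneqq\max\{0,e^{\zeta-L}-1\}$. Since $w\le e^{3(\zeta-L)}$, both $\E w_x$ and $\E w_xw_y$ are $O(e^{-3L})$. The monotonicity of $J$ in the mean and Lemma~\ref{lem:raise} give
\[
\E J(\mu-L+\zeta,K)\le\E J(\mu+\log(1+w),K)\le3J(\mu,K)+Ce^{-3L}\delta^2.
\]
Neither $c$ nor $C$ depends on $L$. Choosing $L$ with $Ce^{-L}\le c/2$ yields $J(\mu,K)\gtrsim\delta^2$.
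\end{proof}

\section{The lower bound for nearby parameters}\label{sec:local}

In this section $(\mu_0,K_0)$ and $(\mu_1,K_1)$ are distinct admissible pairs, and $p$ is the canonical representation of their difference with respect to $K_0$.

\begin{proposition}\label{prop:local}
There is a $\delta_0\in(0,1/2]$, depending only on $B$, such that $\delta\le\delta_0$ implies
\[
\TV(P_0,P_1)\gtrsim\tau\gtrsim\delta^2.
\]
\end{proposition}

Let $\pi\coloneqq|P_1-P_0|$, a measure of total mass $2\TV(P_0,P_1)$. For $\mathbf x=(x_1,\dots,x_\ell)$ with $\ell\le4$, let $y^{(\mathbf x)}$ be the number of ordered $\ell$-tuples of distinct points of the configuration $y$ with locations $\mathbf x$. Define
\[
\omega(\mathbf x)\coloneqq\frac1{\nu_{x_1}\cdots\nu_{x_\ell}}\sum_yy^{(\mathbf x)}\pi(y).
\]
We estimate $\omega$ through the Palm distributions of the two processes, which are again log-Gaussian Cox processes~\cite{CMW}. Multiplying a Poisson probability by $y^{(\mathbf x)}$ removes the points $\mathbf x$ from $y$ and produces the factor $\prod_i\lambda_{x_i}$, and this factor shifts the Gaussian mean. So, if $y$ contains $\mathbf x$, then $y^{(\mathbf x)}P_j(y)=\rho_j(\mathbf x)P_j^{\mathbf x}(y\setminus\mathbf x)$, where
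\[
\rho_j(\mathbf x)\coloneqq\exp\Big(\sum_i\mu_j(x_i)+\frac12\sum_{i,l}K_j(x_i,x_l)\Big),\qquad P_j^{\mathbf x}\coloneqq P_{\mu_j+\sum_iK_j(x_i,\cdot),\,K_j}.
\]
Thus the sum defining $\omega$ equals $\|\rho_1(\mathbf x)P_1^{\mathbf x}-\rho_0(\mathbf x)P_0^{\mathbf x}\|_1$. As $\rho_j(\mathbf x)\asymp\nu_{x_1}\cdots\nu_{x_\ell}$, we obtain
\begin{equation}\label{eq:omega}
\omega(\mathbf x)\asymp\Big|\log\frac{\rho_1(\mathbf x)}{\rho_0(\mathbf x)}\Big|+\TV(P_0^{\mathbf x},P_1^{\mathbf x}).
\end{equation}

\begin{lemma}\label{lem:palm}
Suppose $\delta\le1/2$. Then $s_x\lesssim1$ and $|M_{xy}|\lesssim1$ for all $x,y$, and
\begin{align}
\omega(\mathbf x)&\lesssim\tau+\sum_is_{x_i}+\sum_{i<l}|M_{x_ix_l}|,\label{eq:pa}\\
|M_{xy}|&\lesssim\omega(x,y)+\tau+s_x+s_y,\label{eq:pb}\\
s_x&\lesssim\omega(x)+\tau.\label{eq:pc}
\end{align}
\end{lemma}

The lemma and the proposition are proved in two rounds: first both of them for $\Delta=0$ and every $B$, and then both of them in general. The first round is used only in the last paragraph of the following proof.

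\begin{proof}
By~\eqref{eq:rep} and~\eqref{eq:canon}, the shift of the mean by $\Delta_x$ is represented by $q^x+\tilde q^x$, where
\[
q^x\coloneqq(n_x,\ 0,\ M_x,\ 0,\ 0),\qquad\tilde q^x\coloneqq(Ak_x,\ 0,\ y\mapsto k_x\cdot n_y,\ 0,\ 0),
\]
and both tuples are canonical. We have $\|\tilde q^x\|\lesssim\delta$, and $\|\tilde q^x\|_*\lesssim\|p\|_*\lesssim\tau$ by~\eqref{eq:star}. Splitting $M_x$ at the level $r_x$ gives $\|q^x\|_*\lesssim s_x$.

For $j=0,1$ we have $\|(I+K_j)^{-1/2}K_j(x,\cdot)\|\le\sqrt B$. Since $\delta\le1/2$, we also have $I+K_1\preceq\frac32(I+K_0)$. Hence $\|q^x+\tilde q^x\|=\|R^{1/2}\Delta_x\|\lesssim1$, and so $|n_x|+\|M_x\|\lesssim\|q^x\|\lesssim1$. As $a$ and $\Delta$ are bounded,~\eqref{eq:rep} now gives $|M_{xy}|\lesssim1$ and then $|h_x|\lesssim1$. This proves the first assertion.

Again by~\eqref{eq:rep},
\begin{equation}\label{eq:logrho}
\log\frac{\rho_1(\mathbf x)}{\rho_0(\mathbf x)}=\sum_ih_{x_i}+\sum_{i<l}M_{x_ix_l}+O\Big(\tau+\sum_i|n_{x_i}|\Big).
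\end{equation}
With~\eqref{eq:omega}, this gives~\eqref{eq:pb}. The parameters of $P_1^{\mathbf x}$ and $P_0^{\mathbf x}$ differ by the direction represented by $p+\sum_i(q^{x_i}+\tilde q^{x_i})$. So Lemma~\ref{lem:path} gives $\TV(P_0^{\mathbf x},P_1^{\mathbf x})\lesssim\tau+\sum_is_{x_i}$, and~\eqref{eq:pa} follows.

By~\eqref{eq:omega} and~\eqref{eq:logrho}, $|h_x|\lesssim\omega(x)+\tau+|n_x|$. To prove~\eqref{eq:pc}, it remains to show that
\begin{equation}\label{eq:remains}
|n_x|+r_x\lesssim\TV(P_0^x,P_1^x)+\tau.
\end{equation}
If $\Delta=0$, the left-hand side vanishes.

In general, let $P^{(\theta)}$ be obtained from $P_0^x$ by moving the mean in the direction represented by $\theta q^x$. For $\theta\in[0,1]$ this is a uniformly bounded shift. The parameters of $P_1^x$ and $P^{(1)}$ differ by the direction represented by $p+\tilde q^x$, so $\TV(P^{(1)},P_1^x)\lesssim\tau$ by Lemma~\ref{lem:path}. By~\eqref{eq:r} and~\eqref{eq:Phi}, the value of $\tau$ belonging to the canonical tuple $\theta q^x$ is at least $\theta\max\{|n_x|,r_x\}$. Since $\|q^x\|\lesssim1$, there is a constant $\theta>0$, depending only on $B$, for which the case $\Delta=0$ of Proposition~\ref{prop:local} applies to $P_0^x$ and $P^{(\theta)}$. Using~\eqref{eq:mono}, we get
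\[
\TV(P_0^x,P^{(1)})\ge\TV(P_0^x,P^{(\theta)})\gtrsim|n_x|+r_x.
\]
The triangle inequality gives~\eqref{eq:remains}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:local}]
We use the notation of Lemma~\ref{lem:trunc}, and choose first $L_2$ and then $L_1$. Every non-negative integer $X$ satisfies $X-\binom X2\le1$. So, for any count $X=X(y)$,
\begin{equation}\label{eq:bonf}
2\TV(P_0,P_1)\ge\int X\,d\pi-\int\binom X2\,d\pi.
\end{equation}

\noindent\textbf{Step 1: rare pairs.}
In this step the constants do not depend on $L_1$ or $L_2$. Let $X$ count the unordered pairs of distinct points whose locations form a pair in $F$. If $L_2$ is large enough, then~\eqref{eq:pb} gives $\omega(x,y)\gtrsim|M_{xy}|$ on $F$, and so $\int X\,d\pi=\frac12\iint_F\omega\ge c\beta_2$. Two different pairs involve three or four points, so
\[
\int\binom X2\,d\pi\le\int_{(x_1,x_2),(x_1,x_3)\in F}\omega(\mathbf x)\,d\nu^3+\int_{(x_1,x_2),(x_3,x_4)\in F}\omega(\mathbf x)\,d\nu^4.
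\]
In both domains, each $x_i$ belongs to a pair in $F$, and on that pair $|M|>L_2(\tau+s_{x_i})$. A pair outside $F$ has $|M_{x_ix_l}|\le L_2(\tau+s_{x_i}+s_{x_l})$. Therefore~\eqref{eq:pa} implies
\[
\omega(\mathbf x)\lesssim\sum_{i<l}|M_{x_ix_l}|\,\one_F(x_i,x_l).
\]
Fix $i$, $l$ and the values of $x_i$, $x_l$. Either each remaining variable is confined to $F_{x_i}$ or $F_{x_l}$, or the two remaining variables form a pair in $F$. By~\eqref{eq:small}, integrating them out gives a factor $O(1/L_2)$. Thus $\int\binom X2\,d\pi\le C\beta_2/L_2$. We fix $L_2$ large enough that~\eqref{eq:bonf} yields $\TV(P_0,P_1)\gtrsim\beta_2$.

\smallskip
\noindent\textbf{Step 2: rare points.}
Now let $X$ count the points in $U$. If $L_1$ is large enough, then~\eqref{eq:pc} gives $\int X\,d\pi=\int_U\omega\ge c\beta_1$. By~\eqref{eq:pa}, \eqref{eq:UU} and~\eqref{eq:small},
\[
\int\binom X2\,d\pi=\frac12\iint_{U\times U}\omega\le C\beta_2+C\,\frac{L_2}{L_1}\,\beta_1,
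\]
where $c$ and $C$ do not depend on $L_1$. We fix $L_1$ large enough that $CL_2/L_1\le c/2$. Then~\eqref{eq:bonf} and Step~1 give
\begin{equation}\label{eq:beta}
\TV(P_0,P_1)\gtrsim\beta.
\end{equation}
Both $L_1$ and $L_2$ depend only on $B$.

\smallskip
\noindent\textbf{Step 3: the bounded part.}
Since $s$ and $M$ are bounded, Lemma~\ref{lem:trunc}(i),(ii) gives
\begin{equation}\label{eq:d2}
\delta^2\le2\|p'\|^2+2\|p-p'\|^2\lesssim\tau^2+\beta.
\end{equation}
As $\beta\le2\tau$ and $\tau\le2\delta\le1$, this proves $\delta^2\lesssim\tau$.

Let $\kappa>0$ be a small constant. If $\beta\ge\kappa\tau$, then~\eqref{eq:beta} finishes the proof, so assume $\beta<\kappa\tau$. For small enough $\kappa$, Lemma~\ref{lem:trunc}(iii),(iv) gives $\|p''\|\ge c\tau$. Proposition~\ref{prop:fisher} and Lemma~\ref{lem:score}(i) then give
\[
\|G_{p'}\|_2\ge\|G_{p''}\|_2-C\|p''-p'\|\gtrsim\tau.
\]
Also, $\|G_{p'}\|_4\le\|S_{p'}\|_4\lesssim\tau$. As in~\cite{DMR}, we pass to the first moment by H\"older's inequality:
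\[
\|\D_{p'}P_0\|_1=\|G_{p'}\|_1\ge\|G_{p'}\|_2^3\big/\|G_{p'}\|_4^2\gtrsim\tau.
\]
By Lemmas~\ref{lem:score}(i) and~\ref{lem:trunc}(ii), $\|\D_{p-p'}P_0\|_1\lesssim\beta$. Finally, Lemma~\ref{lem:path} and~\eqref{eq:d2} give
\[
\|P_1-P_0\|_1\ge\|\D_{p'}P_0\|_1-\|\D_{p-p'}P_0\|_1-C\delta^2\ge c\tau-C(\kappa\tau+\tau^2),
\]
with constants that are uniform over small $\kappa$. This is at least $c\tau/2$ when $\kappa$ and $\delta_0$ are small enough.
\end{proof}

\section{The general case: proofs of Theorems~\ref{thm:tv} and~\ref{thm:hel}}\label{sec:general}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
We prove the slightly stronger statement
\begin{equation}\label{eq:final}
\min\{1,\tau+\delta^2+\varepsilon\}\lesssim\TV(P_0,P_1)\lesssim\tau+\varepsilon.
\end{equation}

\noindent\textbf{Case 1: $\X$ is finite and $|a|\le B$.}
Discard the null points and absorb the measure $dx$ into the means. Both pairs are then admissible, and $\varepsilon=0$. The upper bound is Proposition~\ref{prop:upper}. If $\delta\le\delta_0$, the lower bound is Proposition~\ref{prop:local}. If $\delta>\delta_0$, keep each point independently with probability $t$. This cannot increase the distance, and it replaces $\nu$ by $t\nu$ while leaving $a$, $K_0$ and $K_1$ unchanged. The quantity $\delta(t\nu)$ is continuous in $t$ and tends to zero with $t$, so it equals $\delta_0$ for some $t\in(0,1)$. Proposition~\ref{prop:local} then gives $\TV(P_0,P_1)\gtrsim\delta_0^2\gtrsim1$.

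\smallskip
\noindent\textbf{Case 2: $\X$ is compact and $|a|\le B$.}
Taking $\nu$ as the base measure, we may assume $\mu_0=0$ and $\mu_1=a$. Partition $\X$ into finitely many Borel cells of small diameter and pick a point in each. Replace each field $f_j$ by the step function $\hat f_j$ that agrees with it at these points. Given the cell counts, the locations of the points have the same law in both new models. So the distance between the new models equals the distance between their count vectors, to which Case~1 applies.

Now let the diameters tend to zero. The natural coupling of two Poisson processes shows that $P_j$ is within $\E\int|e^{f_j}-e^{\hat f_j}|\,d\nu$ of its approximation. This tends to zero, because $\mu_j$ and $K_j$ are uniformly continuous. The discretized means and kernels converge uniformly. Hence so do the kernel of $I-R=K_0-K_0RK_0$, the kernels $M$ and $MK_0M$, and the function $h$. In particular, $\gamma$ and $\delta$ converge. The map $u\mapsto u^2/(t+|u|)$ is $1$-Lipschitz and non-increasing in $t$, so $r(x)$ changes by at most the $L^1$ norm of the change in $M(x,\cdot)$. Thus $s$ converges uniformly, $\Phi$ converges pointwise, and by monotonicity $\tau$ converges. So~\eqref{eq:final} passes to the limit.

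\smallskip
\noindent\textbf{Case 3: arbitrary continuous means.}
Let $T$ be the total variation distance between the restrictions of the processes to the compact set $\{|a|\le B\}$. Case~2 applies to $T$. Under either law, the probability of a point outside this set is $O(\varepsilon)$. Therefore
\[
T\le\TV(P_0,P_1)\le T+C\varepsilon,
\]
and it remains to show that $\TV(P_0,P_1)\gtrsim\min\{1,\varepsilon\}$.

Let $X$ count the points in $\{a>B\}$, and let $u\coloneqq\int_{\{a>B\}}e^{\mu_1}dx$. On this set, the intensities $\rho_j(x)=e^{\mu_j(x)+K_j(x,x)/2}$ satisfy $\rho_1\ge e^{1/2}\rho_0$. Writing $\E_j$ for expectation under $P_j$, we get $\E_1X-\E_0X\gtrsim u$ and $\E_jX^2\lesssim u+u^2$. By the Cauchy--Schwarz inequality,
\[
(\E_1X-\E_0X)^2\le2\TV(P_0,P_1)\,(\E_0X^2+\E_1X^2),
\]
so $\TV(P_0,P_1)\gtrsim\min\{1,u\}$. The same argument applies to $u'\coloneqq\int_{\{a<-B\}}e^{\mu_0}dx$. Since $\varepsilon\le2(u+u')$, this proves~\eqref{eq:final}.
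\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hel}]
Let $D\coloneqq\delta^2+\varepsilon$ and $\Hel\coloneqq\Hel(P_0,P_1)$. Apply~\eqref{eq:final} to $m$ independent copies, together with the bound $\tau\le2\delta$, whose derivation holds on any $\X$. We obtain
\[
\min\{1,mD\}\lesssim\TV(P_0^{\otimes m},P_1^{\otimes m})\lesssim\sqrt{mD}.
\]
In particular, we may assume $D>0$. The Hellinger affinity $1-\Hel^2$ is multiplicative over products, so
\[
1-e^{-m\Hel^2}\le\TV(P_0^{\otimes m},P_1^{\otimes m})\le\sqrt{2m}\,\Hel.
\]
Taking $m=\lceil1/D\rceil$ gives $\Hel^2\gtrsim\min\{1,D\}$. For the converse, choose $c$ so small that $mD\le c$ forces the distance between the products to be at most $1/2$. If $D\le c$, then taking $m=\lfloor c/D\rfloor$ gives $m\Hel^2\le\log2$, so $\Hel^2\lesssim D$. If $D>c$, then $\Hel^2\le1\lesssim\min\{1,D\}$.
\end{proof}

\end{document}
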